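# Stochastic Bandits with Linear Constraints and a Barely Safe Action

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit contextual linear bandits in which the policy of every round must have expected cost at most $\tau$. The best known regret bound is $\widetilde O(d\sqrt T/\gamma)$, where $\gamma=\tau-c_0$ is the safety gap of a known action. We propose an information-directed algorithm whose bound is never of larger order, and in which $1/\gamma$ does not multiply $\sqrt T$. Under the same assumptions, its regret is $\widetilde O(d\sqrt T/\Gamma+d^2/(\gamma\Gamma))$, where $\Gamma\ge\gamma$ is the unknown margin of the cheapest actions. If the action sets are symmetric about the safe action, the regret is $\widetilde O(d\sqrt T/\Gamma)$ even when $\gamma=0$. If the observed costs lie in $[0,1]$, the two terms shrink by factors $\sqrt\tau$ and $\tau$. These are special cases of one bound, written in terms of the reward lost by tightening the threshold. We prove a lower bound that matches it, up to logarithms, for every such loss function. We also specialize both bounds to multi-armed bandits, and show that constraining actions instead of policies raises $1/\gamma$ to $1/\gamma^2$.

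## 1 Introduction

In a *contextual linear bandit* (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020), an agent repeatedly receives a set of feature vectors, selects one, and earns a noisy reward whose mean is linear in the selected vector. In many applications actions also have costs. *Knapsack bandits* (Badanidiyuru et al., 2013) and *conservative bandits* (Wu et al., 2016) constrain a cumulative quantity. *Safe linear bandits* (Amani et al., 2019; Moradipari et al., 2021) constrain the mean cost of each action taken.

Pacchiano et al. (2020) introduced the setting that we study, in which the agent may randomize and the expected cost of each round's *policy* must not exceed $\tau$. Given an action $x_0$ of known cost $c_0<\tau$, their algorithm OPLB has regret $\widetilde O(d\sqrt T/\gamma)$, where $\gamma=\tau-c_0$. Pacchiano et al. (2025) refined the factor $1/\gamma$ to $1+(1-r_0)/\gamma$, where $r_0$ is the reward of $x_0$. Both bounds charge for a small gap throughout the run. A small gap arises whenever the system in use already operates near its limit, and whenever the threshold itself is small, as it is for rare adverse events.

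In this paper, we determine how much a small gap costs. After formulating the problem in Section 2, we present *safe information-directed sampling* (Safe-IDS) in Section 3 and bound its regret in Section 4. The table lists three consequences, with logarithms omitted. Here $\Gamma\ge\gamma$ is any number such that every action set contains an action of cost at most $\tau-\Gamma$. The agent knows neither $\Gamma$ nor these actions.

| Setting | OPLB bound | Safe-IDS bound |
|---|---|---|
| Assumptions of Pacchiano et al. (2020) | $d\sqrt T/\gamma$ | $d\sqrt T/\Gamma+d^2/(\gamma\Gamma)$ |
| Action sets symmetric about $x_0$ | $d\sqrt T/\gamma$ | $d\sqrt T/\Gamma$, also for $\gamma=0$ |
| Observed costs in $[0,1]$ and $c_0=0$ | $d\sqrt T/\tau$ | $d\sqrt{T/\tau}$ |

In Section 5, we prove that our general bound is minimax optimal in all of its parameters, up to logarithms. We also give instances on which Safe-IDS has regret $\widetilde O(d\sqrt T)$, while every algorithm that takes only feasible actions has linear regret. Section 6 treats multi-armed bandits (MABs), and Section 7 compares our results with earlier work.

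## 2 Problem Formulation

We write $[T]=\{1,\dots,T\}$ and $\|x\|_A=\sqrt{x^\top Ax}$, and let $\mathrm{clip}$ be the projection onto $[0,1]$. The notation $\widetilde O$ hides logarithms and treats the noise level $R$ below as a constant.

In round $t$, the agent receives a compact set $\mathcal A_t\subset\mathbb R^d$, which may depend on the past. It chooses a *policy* $\pi_t$, that is, a distribution on $\mathcal A_t$, and draws $x_t\sim\pi_t$. It then observes $r_t=r(x_t)+\xi_t^r$ and $c_t=c(x_t)+\xi_t^c$, where $r(x)=\langle x,\theta_*\rangle$ and $c(x)=\langle x,\mu_*\rangle$ are unknown.

For a function $f$ on actions, let $f(\pi)=\mathbb E_{x\sim\pi}f(x)$, and let $x_\pi=\mathbb E_{x\sim\pi}x$. A policy is *feasible* if $c(\pi)\le\tau$, and $\tau-c(\pi)$ is its *slack*. We take $\tau\in(0,1]$, since a larger threshold imposes no constraint. With $V_t$ the largest reward of a feasible policy on $\mathcal A_t$, the regret is
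$$\mathcal R(T)=\sum_{t=1}^T\big(V_t-r(\pi_t)\big).$$

The first four assumptions are those of Pacchiano et al. (2020). The fifth is weaker than theirs.

**Assumption 1.** Given the past, $\mathcal A_t$ and $x_t$, the noises $\xi_t^r$ and $\xi_t^c$ are centered and $R$-sub-Gaussian.

**Assumption 2.** $\|\theta_*\|\le S$ and $\|\mu_*\|\le S$.

**Assumption 3.** Every action has $\|x\|\le L$.

**Assumption 4.** Every action has $r(x),c(x)\in[0,1]$.

**Assumption 5.** The agent knows an action $x_0$ that belongs to every $\mathcal A_t$, and a number $c_0$ with $c(x_0)\le c_0\le\tau$.

We set $\gamma=\tau-c_0\ge0$. We let $r_0\ge0$ be a known lower bound on $r(x_0)$; the choice $r_0=0$ is always available. We treat two cost models together, through a parameter $\sigma$.

- In the **general model**, nothing more is assumed, and $\sigma=1$.
- In the **bounded model**, the agent also knows that $c_t\in[0,1]$ almost surely, and $\sigma=\sqrt\tau$. Bernoulli costs are the main example.

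Our bounds use the following quantities, none of which is an input to the algorithm.

**Definition 1.** Let $\Gamma>0$ with $\Gamma\ge\gamma$, let $\phi:(0,\Gamma]\to[0,1]$, and let $\rho\in[0,1]$. The triple $(\Gamma,\phi,\rho)$ is *valid* if in every round $t$:

1. for each $\epsilon\in(0,\Gamma]$, some policy $\pi^\epsilon$ has $c(\pi^\epsilon)\le\tau-\epsilon$ and $r(\pi^\epsilon)\ge V_t-\phi(\epsilon)$;
2. for each $x\in\mathcal A_t$, some policy with mean action $x_0$ gives $x$ probability at least $\rho$.

Thus $\phi(\epsilon)$ bounds the reward lost by lowering the threshold by $\epsilon$, and $\rho$ measures how central $x_0$ is. Since costs are nonnegative, $\Gamma\le\tau\le\sigma^2$.

The definition adds no assumption. If each $\mathcal A_t$ contains an action of slack at least $\Gamma$, then $(\Gamma,\epsilon/\Gamma,0)$ is valid: mix that action into the optimal policy with weight $\epsilon/\Gamma$. When $\gamma>0$, this always applies with $\Gamma=\gamma$. If each $\mathcal A_t$ is symmetric about $x_0$, we may take $\rho=1/2$.

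## 3 Safe Information-Directed Sampling

Safe-IDS uses optimism to bound the optimal value and pessimism to decide which policies are allowed. Among the allowed policies, it selects the one with the best ratio of squared regret to information. Its constants are
$$\bar R=\max(1,R),\qquad \iota=\log(11+10TLS),\qquad \beta=5\bar R\sqrt{d\iota+\log(3/\delta)}.$$
For the analysis, we also set $D=100\beta^2d\iota=\widetilde O(d^2)$.

> **Algorithm 1: Safe-IDS**
>
> **Input:** $T,\delta,R,S,L,\tau,x_0,c_0,r_0$, and the cost model.
>
> For $t=1,\dots,T$:
> 1. Compute the estimates $\widehat\theta_t$ and $\widehat\mu_t$.
> 2. Observe $\mathcal A_t$. Form the confidence intervals and the information function $g_t$.
> 3. Form the allowed set $\Pi_t$ and the regret estimate $\Delta_t$.
> 4. Compute $\pi_t\in\arg\min_{\pi\in\Pi_t}\,[\Delta_t(\pi)]_+^2/g_t(\pi)$.
> 5. Draw $x_t\sim\pi_t$ and observe $(r_t,c_t)$.

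***Line 1.*** With weights $v_s=v_s(x_s)$ defined below, let
$$\Sigma_t=S^{-2}I+\sum_{s<t}x_sx_s^\top,\qquad \widehat\theta_t=\Sigma_t^{-1}\sum_{s<t}r_sx_s,$$
$$H_t=S^{-2}I+\sum_{s<t}\frac{x_sx_s^\top}{v_s},\qquad \widehat\mu_t=H_t^{-1}\sum_{s<t}\frac{c_sx_s}{v_s}.$$

***Line 2.*** Let $b_t^r(x)=\beta\|x\|_{\Sigma_t^{-1}}$ and $b_t^c(x)=\beta\|x\|_{H_t^{-1}}$. The upper and lower confidence bounds are
$$\overline r_t(x),\ \underline r_t(x)=\mathrm{clip}\big(\langle x,\widehat\theta_t\rangle\pm b_t^r(x)\big),\qquad \overline c_t(x),\ \underline c_t(x)=\mathrm{clip}\big(\langle x,\widehat\mu_t\rangle\pm b_t^c(x)\big).$$
At the safe action, we replace $\overline c_t(x_0)$ by $\min\{\overline c_t(x_0),c_0\}$ and $\underline r_t(x_0)$ by $\max\{\underline r_t(x_0),r_0\}$. The weight is $v_t(x)=1$ in the general model, and $v_t(x)=\underline c_t(x)+2b_t^c(x)+1/T$ in the bounded model. The information function is
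$$g_t(x)=\min\{1,4b_t^r(x)^2\}+2\min\Big\{1,\frac{4b_t^c(x)^2}{v_t(x)}\Big\}+\frac1T .$$

The analysis uses the estimators only through the next two propositions, which are proved in Appendix A.

**Proposition 1.** *The following event $\mathcal E$ has probability at least $1-\delta$: for all $t\in[T]$, we have $\underline r_t\le r\le\overline r_t$ and $\underline c_t\le c\le\overline c_t$ on $\mathcal A_t$, and moreover $\sum_{t=1}^Tg_t(\pi_t)\le D$.*

**Proposition 2.** *Every policy satisfies $\overline r_t(\pi)-\underline r_t(\pi)\le\sqrt{g_t(\pi)}$. Every policy with $\underline c_t(\pi)\le\tau$ satisfies $\overline c_t(\pi)-\underline c_t(\pi)\le\sigma\sqrt{g_t(\pi)}+g_t(\pi)$.*

***Line 3.*** We allow policies that the data certify, policies with mean action $x_0$, and their mixtures:
$$\Pi_t=\mathrm{conv}\big(\{\pi:\overline c_t(\pi)\le\tau\}\cup\{\pi:x_\pi=x_0\}\big).$$
Both sets contain the point mass $\pi_0$ at $x_0$. With the convention $\max\emptyset=0$, let
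$$U_t=\max\{\overline r_t(\pi):\underline c_t(\pi)\le\tau\},\qquad \Delta_t(\pi)=U_t-\underline r_t(\pi).$$
On $\mathcal E$, every policy in $\Pi_t$ is feasible and $U_t\ge V_t$. Hence
$$0\le V_t-r(\pi)\le\Delta_t(\pi)\le1\qquad\text{for all }\pi\in\Pi_t.\tag{1}$$

***Line 4.*** The functions $\overline r_t,\underline c_t,g_t$ are continuous, and $\overline c_t$ and $-\underline r_t$ are lower semicontinuous. By weak compactness, the optima in Lines 3 and 4 are attained.

**Computational complexity.** For finite $\mathcal A_t$, the value $U_t$ is given by a linear program. A policy belongs to $\Pi_t$ exactly when it equals $p+q$, where $p,q\ge0$, $\sum_xp_x(\overline c_t(x)-\tau)\le0$ and $\sum_xq_x(x-x_0)=0$. Line 4 is therefore a second-order cone program with $O(|\mathcal A_t|)$ variables. We make no efficiency claim for infinite action sets.

**Remark 1.** OPLB evaluates a policy through its mean action alone. In contrast, $g_t(\pi)$ averages the squared widths of the actions that $\pi$ actually plays. Playing an uncertain action with probability $p$ gives information of order $p$, whereas moving a fraction $p$ of the way toward it gives order $p^2$. The two choices have the same expected cost.

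## 4 Regret Analysis

In this section, we prove our main result. For $N>0$, define the *certification cost*
$$\mathcal C(N)=\sup_{0<\epsilon\le\Gamma}\ \phi(\epsilon)\,\min\Big\{T,\frac{\sigma^2N}{\epsilon^2}\Big\}.$$
Roughly speaking, learning the costs to accuracy $\epsilon$ takes $\sigma^2d^2/\epsilon^2$ rounds, and the agent loses $\phi(\epsilon)$ in each of them.

**Theorem 1 (Regret of Safe-IDS).** *Under Assumptions 1–5, the following hold with probability at least $1-\delta$. All the policies $\pi_1,\dots,\pi_T$ are feasible. For every valid triple with $\gamma_+:=\max\{\gamma,\rho\Gamma\}>0$,*
$$\mathcal R(T)\le3\sqrt{DT}+123\,\mathcal C(D)+\frac{120\,\sigma^2D}{\Gamma\gamma_+}.\tag{2}$$
*If $\gamma>0$ and $\kappa=(1-r_0)/\gamma$, then also*
$$\mathcal R(T)\le\sqrt2\,(1+\sigma\kappa)\sqrt{DT}+4\kappa D.\tag{3}$$

Since $\mathcal R(T)\le T$, bound (3) implies $\mathcal R(T)\le6(1+\kappa)\sqrt{DT}$. This recovers the guarantees of Pacchiano et al. (2020, 2025). For $\phi(\epsilon)=\epsilon/\Gamma$, we have $\mathcal C(D)\le\sigma\sqrt{DT}/\Gamma$, so (2) gives
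$$\mathcal R(T)=\widetilde O\Big(\frac{\sigma d\sqrt T}{\Gamma}+\frac{\sigma^2d^2}{\Gamma(\gamma+\rho\Gamma)}\Big).\tag{4}$$
Together with $\mathcal R(T)\le T$, this yields the table in Section 1. A smaller $\phi$ gives more. For example, if $\phi(\epsilon)\le\epsilon^2/\Gamma^2$, then $\mathcal C(D)\le\sigma^2D/\Gamma^2$, and the $\sqrt T$ term of (2) does not depend on the constraint at all.

We work on $\mathcal E$, fix a round $t$, and drop the index $t$ from $U,V,\Delta,g$ and the confidence bounds. By (1), a round with $\Delta(\pi_t)=0$ has no regret, so we assume $\Delta(\pi_t)>0$. Let
$$h=g(\pi_t),\qquad \Psi=\frac{\Delta(\pi_t)}{2h},$$
and let $\pi^+$ attain $U$. We first extract a Lagrange multiplier from the optimality of $\pi_t$.

**Lemma 1.** *Every $\pi\in\Pi_t$ satisfies $\Psi(g(\pi)+h)\le\Delta(\pi)$. If some policy $\pi'$ has $\overline c(\pi')\le\tau-s$ with $s>0$, then there is $\nu\in[0,\Delta(\pi')/s]$ such that all policies $\pi$ satisfy*
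$$\Psi\big(g(\pi)+h\big)+\nu\big(\tau-\overline c(\pi)\big)\le\Delta(\pi).\tag{5}$$

*Proof.* The set $\Pi_t$ is convex, and $\Delta$ and $g$ are affine in the policy. The derivative of $\Delta^2/g$ at $\pi_t$ in the direction of $\pi\in\Pi_t$ is
$$4\Psi\big(\Delta(\pi)-2\Psi h\big)-4\Psi^2\big(g(\pi)-h\big).$$
It is nonnegative, which is the first claim. In particular, the affine function $\Delta(\pi)-\Psi(g(\pi)+h)$ is nonnegative under the constraint $\overline c(\pi)\le\tau$. The policy $\pi'$ satisfies this constraint strictly, so Lagrangian duality gives $\nu\ge0$ satisfying (5). Taking $\pi=\pi'$ in (5) gives $\nu s\le\Delta(\pi')$. ∎

The next lemma shows that $\nu$ plays the role that $1/\gamma$ has in the analysis of OPLB.

**Lemma 2.** *Suppose that (5) holds with $0\le\nu\le\Psi/2$, and let $a=1+\sigma\nu$. Then*
$$\Delta(\pi_t)\le a\sqrt{2h}\qquad\text{and}\qquad\sqrt{g(\pi^+)}\le2a/\Psi .$$

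*Proof.* Substitute both parts of Proposition 2 into (5), and use $\nu\le\Psi/2$. For every $\pi$ with $\underline c(\pi)\le\tau$, we obtain
$$\Psi h+\nu\big(\tau-\underline c(\pi)\big)\le U-\overline r(\pi)+\Big(a\sqrt{g(\pi)}-\frac\Psi2g(\pi)\Big).\tag{6}$$
The last bracket is always at most $a^2/(2\Psi)$. At $\pi=\pi^+$, inequality (6) shows that the bracket is at least $\Psi h$. Thus $2\Psi^2h\le a^2$, which is the first claim. The positivity of the bracket at $\pi^+$ gives the second. ∎

The main step is to bound $\nu$ by the true price of slack, $\phi(\epsilon)/\epsilon$, although the agent does not know $\pi^\epsilon$. The idea is that a policy that offers cheap slack is either accurately estimated or very informative. For large $\nu$, both possibilities contradict (5).

**Lemma 3.** *Suppose that (5) holds with $1/\sigma\le\nu\le\Psi/2$. If $28\sigma^2\nu/\Psi<\epsilon\le\Gamma$, then $\nu<2\phi(\epsilon)/\epsilon$.*

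*Proof.* Let $\lambda=\phi(\epsilon)/\epsilon$ and $g^+=g(\pi^+)$, and suppose that $\nu\ge2\lambda$.

We first bound $U-V$. Let $e=[c(\pi^+)-\tau]_+$. The mixture $(\epsilon\pi^++e\pi^\epsilon)/(\epsilon+e)$ is feasible, so its reward is at most $V$. Hence
$$\epsilon\,(r(\pi^+)-V)\le e\,(V-r(\pi^\epsilon))\le e\lambda\epsilon.$$
It follows that
$$U-V\overset{(a)}\le\sqrt{g^+}+\lambda\big(\sigma\sqrt{g^+}+g^+\big)\overset{(b)}\le a\sqrt{g^+}+\frac\Psi4g^+\overset{(c)}\le\frac{3a^2}\Psi .$$
**(a)** By Proposition 2, $U\le r(\pi^+)+\sqrt{g^+}$ and $e\le\sigma\sqrt{g^+}+g^+$.

**(b)** We have $\lambda\le\nu/2\le\Psi/4$.

**(c)** This follows from the second claim of Lemma 2.

Now apply (6) to $\pi^\epsilon$, for which $\underline c(\pi^\epsilon)\le\tau-\epsilon$ and $\overline r(\pi^\epsilon)\ge V-\lambda\epsilon$:
$$\nu\epsilon\le(U-V)+\lambda\epsilon+\frac{a^2}{2\Psi}\le\frac{\nu\epsilon}2+\frac{7a^2}{2\Psi}.$$
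Since $a\le2\sigma\nu$, this gives $\epsilon\le28\sigma^2\nu/\Psi$, a contradiction. ∎

*Proof of Theorem 1.* Feasibility on $\mathcal E$ was shown in Section 3. To prove (2), fix a valid triple and set
$$M=\frac{\mathcal C(D)}D,\qquad B=\frac{\sigma^2}{\Gamma\gamma_+},\qquad\epsilon_T=\sigma\sqrt{D/T}.$$
If $\epsilon_T>\Gamma$, then $BD\ge\sigma^2D/\Gamma^2>T$, and (2) is trivial. So assume $\epsilon_T\le\Gamma$. By the definition of $\mathcal C$,
$$\phi(\epsilon)\le M\epsilon^2/\sigma^2\qquad\text{for all }\epsilon\in[\epsilon_T,\Gamma].\tag{7}$$
In each round there are two cases.

**Case 1:** $\Psi\le60(M+B)$. Then $\Delta(\pi_t)=2\Psi h\le120(M+B)h$.

**Case 2:** $\Psi>60(M+B)$. We first find a policy $\pi'$ with $\overline c(\pi')\le\tau-\gamma_+/2$. If $\gamma_+=\gamma$, take $\pi'=\pi_0$. Otherwise $\gamma_+=\rho\Gamma$. For each action $x$, the policy in part 2 of Definition 1 belongs to $\Pi_t$, so Lemma 1 and (1) give $\Psi\rho\,g(x)\le1$. Since $\Psi>60B$, we get $g\le\Gamma^2/(60\sigma^2)$ on all of $\mathcal A_t$. By Proposition 2 and $\Gamma\le\sigma^2$,
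$$\overline c(\pi^\Gamma)\le\tau-\Gamma+\frac\Gamma{\sqrt{60}}+\frac\Gamma{60}\le\tau-\frac\Gamma2,$$
and we take $\pi'=\pi^\Gamma$.

Lemma 1 now provides a multiplier with
$$\nu\le\frac2{\gamma_+}=\frac{2B\Gamma}{\sigma^2}\le\frac{\Psi\Gamma}{30\sigma^2}\le\frac\Psi{30}.$$
Consequently, $\epsilon:=\max\{\epsilon_T,\,30\sigma^2\nu/\Psi\}$ lies in $[\epsilon_T,\Gamma]$.

Suppose that $\sigma\nu\ge1$. Lemma 3 and (7) give $\nu<2M\epsilon/\sigma^2$. If $\epsilon=30\sigma^2\nu/\Psi$, this reads $\nu<60M\nu/\Psi\le\nu$, which is impossible. So $\epsilon=\epsilon_T$ and $\sigma\nu<2M\sqrt{D/T}$. Whether or not $\sigma\nu\ge1$, we therefore have $1+\sigma\nu\le2(1+M\sqrt{D/T})$. Lemma 2 gives
$$\Delta(\pi_t)\le3\big(1+M\sqrt{D/T}\big)\sqrt h .$$

We now sum over rounds. On $\mathcal E$, we have $\sum_tg_t(\pi_t)\le D$, and hence $\sum_t\sqrt{g_t(\pi_t)}\le\sqrt{DT}$. By (1),
$$\mathcal R(T)\le120(M+B)D+3\sqrt{DT}+3MD,$$
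which is (2).

For (3), apply Lemma 1 with $\pi'=\pi_0$ and $s=\gamma$. Since $\Delta(\pi_0)\le1-r_0$, we get $\nu\le\kappa$. If $\Psi<2\nu$, then $\Delta(\pi_t)\le4\kappa h$. Otherwise, Lemma 2 gives $\Delta(\pi_t)\le(1+\sigma\kappa)\sqrt{2h}$. Summing as before proves (3). ∎

## 5 Lower Bounds

Each of the three terms in (2) is necessary, even for an agent that knows the triple. We require $\phi(\epsilon)/\epsilon$ to be nondecreasing. The smallest valid $\phi$ always has this property, because the optimal reward is concave in the threshold. Below, $C_0>0$ is a universal constant and $1/0=\infty$. The proofs are in Appendix B.

**Theorem 2 (Minimax lower bound).** *Let $d\ge4$, $\tau\le1/4$, $0<\Gamma\le\tau/2$, $\gamma\in[0,\Gamma]$ and $\rho\in[0,1/8]$. Let $\phi:(0,\Gamma]\to[0,1]$ have $\phi(\epsilon)/\epsilon$ nondecreasing. In either cost model, consider the instances with $(R,S,L)=(1,2,3)$ and $c(x_0)=c_0=\tau-\gamma$ for which $(\Gamma,\phi,\rho)$ is valid. Suppose that on each of them, an algorithm uses only feasible policies with probability at least $23/24$. Then on one of them, with a fixed finite action set,*
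$$\mathbb E\,\mathcal R(T)\ge C_0\min\Big\{T,\ d\sqrt T+\mathcal C(d^2)+\frac{\sigma^2d^2}{\Gamma\gamma_+}\Big\}.$$
*For the class of instances with $c_0=0$, the corresponding lower bound is $C_0\min\{T,\sigma d\sqrt T/\tau\}$.*

Theorem 1 with $\delta=1/(24T)$ matches these bounds up to logarithms. In particular, the rate $d\sqrt T/\gamma$ is optimal when $\sigma=1$, $\Gamma=\gamma$ and $\phi(\epsilon)=\epsilon/\gamma$. Any polynomial improvement on it must therefore involve finer parameters. The theorem also shows that the worst-case regret is linear when $\gamma=\rho=0$.

Our next result shows that the linear dependence on $1/\gamma$ in (4) is specific to constraints on policies.

**Theorem 3 (Constraints on actions).** *Let $d\ge4$, $\tau=1/4$ and $0<\gamma\le1/64$. There is a family of instances with $c(x_0)=\tau-\gamma$, a fixed convex action set, unit Gaussian noise and valid triple $(1/8,0,0)$, with the following property. If on each instance an algorithm ensures $c(x_t)\le\tau$ for all $t$ with probability at least $23/24$, then on one of them*
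$$\mathbb E\,\mathcal R(T)\ge C_0\min\{T,d^2/\gamma^2\}.$$

The optimal policy in this family is a single action, so the two kinds of constraint have the same benchmark. For $\gamma=d/\sqrt T$, the lower bound is linear in $T$, while Safe-IDS has regret $\widetilde O(d\sqrt T)$. On a convex action set, OPLB can always return a point mass, and with that tie-breaking rule it is subject to Theorem 3. Bound (4) therefore cannot be obtained by analyzing OPLB, as specified, more carefully.

## 6 Constrained Multi-Armed Bandits

A $K$-armed bandit has the standard basis of $\mathbb R^K$ as its action set, with $x_0=e_1$ and $\rho=0$. The matrices $\Sigma_t$ and $H_t$ are then diagonal, which permits narrower intervals. We run Safe-IDS with the regularizer $I$ in place of $S^{-2}I$, and with
$$\iota=\log(11+10T),\qquad\beta=5\bar R\sqrt{\iota+\log(3K/\delta)}.$$

**Theorem 4.** *With these choices, Theorem 1 holds with $D=100\beta^2K\iota=\widetilde O(K)$. For $K\ge18$ and $\rho=0$, Theorem 2 holds for $K$-armed bandits, with $\sqrt K$ in place of $d$ and without the restriction on $S$.*

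The proof is in Appendix C. For Bernoulli costs and a safe arm of zero cost, the minimax regret is thus $\widetilde\Theta(\min\{T,\sqrt{KT/\tau}\})$. The bound of Pacchiano et al. (2020) for this case is $\widetilde O(\sqrt{KT}/\tau)$.

## 7 Related Work

The results that we improve are Theorems 2 and 3 of Pacchiano et al. (2020), together with their refinements in Pacchiano et al. (2025). For constraints on actions, the worst-case bounds of Moradipari et al. (2021), Hutchinson et al. (2024) and Gangrade and Saligrama (2025) likewise multiply $\sqrt T$ by the inverse gap of the known action. In that setting, Pacchiano et al. (2025) prove a lower bound of order $\max\{d\sqrt T,(1-r_0)/\gamma^2\}$. Theorem 3 has the same dependence on $\gamma$, with an additional factor $d^2$, on instances of constant margin $\Gamma$.

Per-round constraints in expectation have also been studied with adversarial losses, in MABs (Genalti et al., 2025) and tabular MDPs (Stradi et al., 2025). Both papers include lower bounds on the price of safety. The closest recent work is by Zuo and Stradi (2026), who study such MDPs and also separate the known margin of the initial policy from the unknown Slater margin. Their model contains MABs. We claim no novelty for this distinction, or for the dependence on $(T,\gamma,\Gamma)$ in Theorem 4 when $\sigma=1$ and $\phi(\epsilon)=\epsilon/\Gamma$. In their model the feasible set is fixed, so a policy of large margin can be reused once it is found. In ours, the action sets change adaptively and may have only $x_0$ in common. Our contribution is the minimax rate in this contextual linear setting, including its dependence on $d$, $\phi$, $\rho$ and $\tau$.

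Several of our tools come from earlier work. Information-directed sampling is due to Russo and Van Roy (2018), and its frequentist form to Kirschner and Krause (2018). Lattimore and György (2021) use its first-order optimality condition to prove adaptivity, and Kirschner et al. (2021) connect it to primal-dual methods. The doubly optimistic value $U_t$ appears in Gangrade et al. (2024) and Hutchinson et al. (2024). Zhu and Kveton (2021) design informative randomized policies that are safe relative to a baseline. Our weighted estimator follows Zhou et al. (2021) and Zhou and Gu (2022), and our lower bounds use the standard hypercube method (Lattimore and Szepesvári, 2020, Chapter 24).

## 8 Conclusions

We determined the minimax regret of contextual linear bandits with a per-round constraint in expectation, up to logarithms and over the parameter range of Theorem 2. It is the sum of three terms: the cost of learning the rewards, the cost of certifying near-optimal policies, and a start-up cost. The gap of the known safe action enters only the last of these, and the gap may be zero if that action is central. Two questions that we leave open are the exact logarithmic factors, and efficient implementations for structured infinite action sets.

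## Appendix A: Proofs of Section 3

### A.1 Proof of Proposition 1

**Costs in the bounded model.** Let $\Lambda=d\iota+\log(3/\delta)$ and $Z_t=\sum_{s<t}\xi_s^cx_s/v_s$. Since $\widehat\mu_t-\mu_*=H_t^{-1}(Z_t-S^{-2}\mu_*)$,
$$\|\widehat\mu_t-\mu_*\|_{H_t}\le\|Z_t\|_{H_t^{-1}}+1 .$$
Since $v_s\ge1/T$, every vector $u$ satisfies $S^{-1}\|u\|\le\|u\|_{H_t}\le(S^{-1}+TL)\|u\|$.

Let $\mathcal N$ be a net of the Euclidean ball of radius $S\beta/4$, with mesh $\beta/(20(S^{-1}+TL))$. By the volumetric bound, we can choose $|\mathcal N|\le(11+10TLS)^d$. For $u\in\mathcal N$, define
$$Y_s(u)=\frac{\xi_s^c\langle x_s,u\rangle}{v_s}\,\mathbf 1\big\{|\langle x_s,u\rangle|\le v_s,\ c(x_s)\le v_s\big\}.$$
A random variable in $[0,1]$ has variance at most its mean. Thus $Y_s(u)$ is conditionally centered, is at most $1$ in absolute value, and has conditional variance at most $\langle x_s,u\rangle^2/v_s$. As $e^y\le1+y+y^2$ on $[-1,1]$, the process
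$$\exp\sum_{s<t}\Big(Y_s(u)-\frac{\langle x_s,u\rangle^2}{v_s}\Big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/3$,
$$\sum_{s<t}Y_s(u)\le\|u\|_{H_t}^2+\bar R^2\Lambda\qquad\text{for all }t\in[T],\ u\in\mathcal N.\tag{8}$$

Given (8), we show by induction that $\|\widehat\mu_t-\mu_*\|_{H_t}\le\beta$. This is immediate when $Z_t=0$, and in particular for $t=1$. Otherwise, let
$$u^*=\frac\beta4\cdot\frac{H_t^{-1}Z_t}{\|Z_t\|_{H_t^{-1}}},$$
and choose $u\in\mathcal N$ with $\|u-u^*\|_{H_t}\le\beta/20$. Then $\|u\|_{H_t}\le0.3\beta$ and $\langle u,Z_t\rangle\ge\frac\beta5\|Z_t\|_{H_t^{-1}}$.

For $s<t$, the relation $H_s\preceq H_t$ gives $|\langle x_s,u\rangle|\le b_s^c(x_s)\le v_s$. The induction hypothesis gives $c(x_s)\le\underline c_s(x_s)+2b_s^c(x_s)\le v_s$. All the indicators therefore equal one, and the left side of (8) is $\langle u,Z_t\rangle$. Hence
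$$\|Z_t\|_{H_t^{-1}}\le0.45\beta+5\bar R^2\Lambda/\beta=0.65\beta.$$
Since $\beta\ge5$, the induction is complete. The Cauchy–Schwarz inequality now shows that the cost intervals are correct. Clipping and the adjustment at $x_0$ preserve this, by Assumptions 4 and 5.

**Rewards, and costs in the general model.** Here the weights are one, and we take $Y_s(u)=\xi_s\langle x_s,u\rangle$ with no indicator. By Assumption 1, $\exp\big(\bar R^{-2}\sum_{s<t}(Y_s(u)-\langle x_s,u\rangle^2)\big)$ is a supermartingale. This gives (8), with $\Sigma_t$ in place of $H_t$, with probability at least $1-\delta/3$ for each signal. The same choice of $u$ finishes the argument.

**Total information.** We use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11): if $A_1\succ0$ and $A_{t+1}=A_t+z_tz_t^\top$, then
$$\sum_{t\le T}\min\{1,\|z_t\|^2_{A_t^{-1}}\}\le2\log\frac{\det A_{T+1}}{\det A_1}.$$
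For both $z_t=x_t$ and $z_t=x_t/\sqrt{v_t}$, the right side is at most $2d\log(1+T^2L^2S^2)\le4d\iota$. Therefore $\sum_tg_t(x_t)\le48\beta^2d\iota+1$.

Finally, $g_t/4\in[0,1]$, and $e^{-y}\le1-y/2$ on $[0,1]$. So $\exp\sum_t\big(g_t(\pi_t)/8-g_t(x_t)/4\big)$ has expectation at most one. With probability at least $1-\delta/3$,
$$\sum_tg_t(\pi_t)\le2\sum_tg_t(x_t)+8\log(3/\delta)\le D .$$
A union bound over the three events completes the proof. ∎

### A.2 Proof of Proposition 2

Pointwise, $\overline r_t-\underline r_t\le\min\{1,2b_t^r\}\le\sqrt{g_t}$, and Jensen's inequality gives the first claim. The same argument proves the second claim in the general model.

In the bounded model, fix an action and write $b=b_t^c$ and $q=4b^2/v_t$. If $q>1$, then $\overline c_t-\underline c_t\le1\le g_t$. If $q\le1$, the identity $(2b)^2=q\cdot2b+q(\underline c_t+1/T)$ gives
$$\overline c_t-\underline c_t\le2b\le q+\sqrt{q(\underline c_t+1/T)}\le\sqrt{q\,\underline c_t}+2q+\frac1T.$$
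In both cases, $\overline c_t-\underline c_t\le\sqrt{\underline c_t\,g_t}+g_t$. By Cauchy–Schwarz, the average of the right side under $\pi$ is at most $\sqrt{\underline c_t(\pi)g_t(\pi)}+g_t(\pi)$. The claim follows from $\underline c_t(\pi)\le\tau=\sigma^2$. ∎

## Appendix B: Proofs of Section 5

Let $k=d-3$, and let $\omega$ be uniform on $\{\pm1\}^k$. Expectations include $\omega$, so a lower bound on the expected regret also holds for some fixed $\omega$. We bound KL divergences between stopped histories by the chain rule.

**Lemma 4.** *Let $F\in[-n,n]^k$ be a function of an observation. Suppose that the laws of the observation under any two values of $\omega$ that differ in one coordinate have KL divergence at most $1/32$. Then $\mathbb E\langle F,\omega\rangle/k\le n/8$.*

*Proof.* By Pinsker's inequality, the two laws are within total variation distance $1/8$. Conditioning on all coordinates except the $i$-th gives $\mathbb E[\omega_iF_i]\le\frac12\cdot2n\cdot\frac18$. Now average over $i$. ∎

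### B.1 Proof of Theorem 2

It suffices to prove a separate bound for each of the three terms, capped at $T$.

**The instances.** Write $\mathbb R^d=\mathbb R^3\times\mathbb R^k$, and let $\eta=4\rho/(1-4\rho)$, so that $\eta\le8\rho\le1$. The *main* actions are $y_u=(e_3,u/\sqrt k)$ for $u\in\{\pm1\}^k$. The *auxiliary* actions lie in the first factor:
$$x_0=e_1,\qquad w=e_2,\qquad z=e_1+\eta\Big(e_1-\frac{e_2+e_3}2\Big).$$
The policy with probabilities $\rho,\rho,2\rho,1-4\rho$ on $y_u,y_{-u},w,z$ has mean $x_0$. So part 2 of Definition 1 holds.

For parameters $\alpha\in[0,1/2]$, $s\in[\gamma,\Gamma]$ and $\epsilon\in(0,\Gamma]$, let
$$\theta_*=\big(\tfrac12,\,1-\alpha,\,1,\,0\big),\qquad\mu_*=\big(\tau-\gamma,\ \tau-s,\ \tau+\epsilon,\ -2\epsilon\,\omega/\sqrt k\big).$$
Rewards have unit Gaussian noise. Costs have unit Gaussian noise in the general model, and are Bernoulli in the bounded model.

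Every main action has reward $1$ and cost $\tau+\epsilon-2\epsilon\langle u,\omega\rangle/k$, which lies in $[\tau/2,5\tau/2]$. The action $y_\omega$ has slack $\epsilon$, so $V_t=1$. The action $z$ has reward $\frac12-\frac\eta2(1-\alpha)\in[0,\frac12]$ and slack
$$\gamma+\eta\Big(\gamma+\frac{\epsilon-s}2\Big)\in\Big[-\frac\Gamma2,\ \frac{3\gamma}2+4\rho\Gamma\Big].$$
The right endpoint is at most $\min\{2\Gamma,6\gamma_+\}$, and $2\Gamma\le\tau$. Thus Assumptions 1–5 hold with $(R,S,L)=(1,2,3)$.

**A common estimate.** Let $\bar s\ge0$ be an upper bound on the slacks of the auxiliary actions, and set
$$n=\min\Big\{\Big\lceil\frac T2\Big\rceil,\ 1+\Big\lfloor\frac{\sigma^2k^2}{3200\,\epsilon^2}\Big\rfloor\Big\}.$$
We claim that
$$\mathbb E\,\mathcal R(T)\ge\alpha\min\Big\{\frac{\epsilon n}{8\bar s},\ \frac T4\Big\}.\tag{9}$$
Let $N_0$ be the number of auxiliary plays. Each loses at least $\alpha$, so $\mathbb E\,\mathcal R(T)\ge\alpha\,\mathbb EN_0$. Let $N$ be the number of main plays, capped at $n$, and let $F$ be the sum of the sign vectors of the first $N$ main plays.

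Stop the history when the $n$-th main action is selected, or at the horizon if that comes first. The stopped history determines $F$, and contains at most $n-1$ observations whose law depends on $\omega$. Flipping one coordinate of $\omega$ changes the mean of each by $4\epsilon/k$.

The divergence per observation is at most $100\epsilon^2/(\sigma^2k^2)$. For Gaussian costs it equals $8\epsilon^2/k^2$. For Bernoulli costs, use $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$ and $q(1-q)\ge3\tau/16$. The total divergence is thus at most $1/32$, and Lemma 4 applies. The sum $W$ of $c(x_t)-\tau$ over the first $N$ main plays therefore satisfies
$$\mathbb EW=\epsilon\,\mathbb EN-2\epsilon\,\mathbb E\langle F,\omega\rangle/k\ge\epsilon\,(\mathbb EN-n/4).\tag{10}$$

Let $I_t$ indicate that $\pi_t$ is feasible and that fewer than $n$ main plays precede round $t$. Given $\omega$, it is determined before $x_t$ is drawn. Hence
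$$\mathbb E\sum_tI_t\,(c(x_t)-\tau)\le0.$$
The auxiliary plays contribute at least $-\bar sN_0$ to this sum. The main plays contribute $W$ if all policies are feasible, and at least $W-3\epsilon n$ otherwise. The latter event has probability at most $1/24$. By (10),
$$\bar s\,\mathbb EN_0\ge\epsilon\,(\mathbb EN-3n/8).$$
If $\mathbb EN\ge n/2$, this gives $\bar s\,\mathbb EN_0\ge\epsilon n/8$, which in particular requires $\bar s>0$. If $\mathbb EN<n/2$, then $N<n$ with probability at least $1/2$. On that event $N_0\ge T-n+1\ge T/2$, so $\mathbb EN_0\ge T/4$. This proves (9).

**The certification term.** Fix $\epsilon\le\Gamma$. Take $s=\Gamma$, $\bar s=2\Gamma$ and $\alpha=\Gamma\phi(\epsilon)/(2\epsilon)$, so that $\alpha\le\phi(\Gamma)/2\le1/2$. The action $y_\omega$ provides any slack up to $\epsilon$ with no loss. For $\epsilon'\in(\epsilon,\Gamma]$, mixing $w$ into $y_\omega$ with weight $\epsilon'/\Gamma$ provides slack at least $\epsilon'$, with loss $\epsilon'\phi(\epsilon)/(2\epsilon)\le\phi(\epsilon')$. The triple is therefore valid. By (9), $\mathbb E\,\mathcal R(T)\ge\phi(\epsilon)n/32$. A near-optimal choice of $\epsilon$ gives a constant multiple of $\mathcal C(d^2)$.

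**The start-up term.** Take $\epsilon=\Gamma$, $s=\gamma$, $\alpha=1/2$ and $\bar s=6\gamma_+$. The optimal action has slack $\Gamma$, so the triple is valid. Since $\gamma_+\le\Gamma$, inequality (9) gives a constant multiple of $\min\{T,\sigma^2d^2/(\Gamma\gamma_+)\}$.

**The reward term.** Keep the actions, set $\epsilon=\min\{1/2,k/(8\sqrt T)\}$, and take
$$\theta_*=\big(\tfrac12,\tfrac12,\tfrac12,\epsilon\,\omega/\sqrt k\big),\qquad\mu_*=(\tau-\gamma,\ \tau-\gamma,\ \tau-\Gamma,\ 0).$$
All means lie in $[0,1]$. The optimal action $y_\omega$ has slack $\Gamma$, so the triple is valid. Flipping a coordinate gives divergence at most $2T\epsilon^2/k^2\le1/32$ over the whole history. Let $F$ be the sum of the sign vectors of all main plays. By Lemma 4,
$$\mathbb E\,\mathcal R(T)=\epsilon\big(T-\mathbb E\langle F,\omega\rangle/k\big)\ge7\epsilon T/8.$$

**The case $c_0=0$.** Use the first construction with $\rho=0$, $\gamma=s=\bar s=\tau$, $\alpha=1/2$ and $\epsilon=\min\{\tau/2,\sigma k/\sqrt T\}$. Now $z=x_0$, and the main costs still lie in $[\tau/2,5\tau/2]$, so (9) holds. Since $n\ge T/3200$, it gives the last claim of the theorem. ∎

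### B.2 Proof of Theorem 3

Use the parameters of the start-up instance, with $\Gamma=1/8$ and Gaussian noise. Let the action set be the convex hull of $x_0$ and the main actions. An action has the form $(1-p)x_0+p\,y_u$ with $p\in[0,1]$ and $u\in[-1,1]^k$. Its regret is $(1-p)/2$, and its cost is
$$\tau-(1-p)\gamma+p\Gamma\big(1-2\langle u,\omega\rangle/k\big).$$
Let $p_0=4\gamma/\Gamma\le1/2$. A feasible action with $p>p_0$ must have $\langle u,\omega\rangle/k\ge3/8$.

Let $\zeta$ be the first round with $p>p_0$, and let $n=\min\{T,1+\lfloor k^2/(4096\gamma^2)\rfloor\}$. Before round $\zeta$, flipping a coordinate of $\omega$ changes a mean cost by at most $16\gamma/k$. The history up to the choice of action in round $\min\{\zeta,n\}$ therefore has divergence at most $128(n-1)\gamma^2/k^2\le1/32$.

Let $F$ be the vector $u$ of round $\zeta$ if $\zeta\le n$, and zero otherwise. By Lemma 4 and the safety requirement,
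$$\frac18\ge\frac{\mathbb E\langle F,\omega\rangle}k\ge\frac38\,\mathbb P(\zeta\le n)-\frac{11}8\cdot\frac1{24}.$$
Thus $\mathbb P(\zeta\le n)<1/2$. When $\zeta>n$, each of the first $n$ actions has regret at least $1/4$. No action has negative regret, so $\mathbb E\,\mathcal R(T)\ge n/8$. ∎

## Appendix C: Proof of Theorem 4

**Upper bound.** The estimates for arm $i$ are those of a one-dimensional problem with feature $\mathbf 1\{x_t=e_i\}$ and a parameter in $[0,1]$. Apply the confidence argument of Appendix A.1 to each arm, with $d=L=S=1$ and with $\delta/K$ in place of $\delta$. Each elliptical potential is at most $4\iota$ per arm. Proposition 1 therefore holds with $D=100\beta^2K\iota$. Proposition 2 and Section 4 apply without change.

**Lower bound.** Use two auxiliary arms with the rewards and costs of $x_0$ and $w$ in Appendix B.1, and $k=K-2\ge16$ main arms of reward $1$. Draw $\omega$ uniformly from $[k]$. Main arm $\omega$ has cost $\tau-\epsilon$, and the other main arms have cost $\tau+\epsilon$. Define $n$ as before, with $k$ in place of $k^2$, and let $N_i$ count arm $i$ among the first $N$ main plays.

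Let $P_i$ be the law of the stopped history when $\omega=i$, and let $P_0$ be its law when all main arms have cost $\tau+\epsilon$. Each observation of arm $i$ adds at most $22\epsilon^2/\sigma^2$ to $\mathrm{KL}(P_0,P_i)$. Hence
$$\frac1k\sum_i\mathrm{KL}(P_0,P_i)\le\frac{22(n-1)\epsilon^2}{k\sigma^2}\le\frac1{128}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/16$. Thus $\mathbb EN_\omega\le n/k+n/16\le n/8$. Since $W=\epsilon N-2\epsilon N_\omega$, inequality (10) holds, and so does (9). The certification term, the start-up term and the case $c_0=0$ follow from the same parameter choices, with $\sqrt k$ in place of $k$.

For the reward term, give every main arm slack $\Gamma$. Give arm $\omega$ reward $1/2+\epsilon$ and all other arms reward $1/2$, where $\epsilon=\min\{1/2,\sqrt{k/T}/8\}$. The average divergence from the instance with equal rewards is at most $T\epsilon^2/(2k)\le1/128$. As above, arm $\omega$ is played at most $T/8$ times in expectation, so $\mathbb E\,\mathcal R(T)\ge7\epsilon T/8$. ∎
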